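# Tight Memory-Independent Latency–Bandwidth Trade-offs for Classical Parallel Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bandwidth cost of classical parallel matrix multiplication is known with tight constants. The latency cost is not: the usual memory-independent bound is $\Omega(1)$ messages, while the standard bandwidth-optimal algorithm on $P$ processors takes $\log_2P$ rounds. We prove a lower bound on the number of rounds for every matrix shape and bandwidth budget. It applies to classical single-port algorithms that start with one copy of the input and balance the computation or the data. It is tight up to an additive constant when $P$ is a power of two dividing the dimensions and the budget is at least a fixed multiple of the bandwidth lower bound. For square matrices, bandwidth must grow exponentially in the number of rounds saved below $\frac23\log_2P$. If $P$ is a power of eight dividing the dimension and the computation is balanced, exactly $\frac23\log_2P$ rounds are necessary and sufficient to attain the minimum bandwidth.

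## 1 Introduction

Sending $w$ words between two processors takes time $\alpha+\beta w$, so a parallel algorithm has two communication costs. For classical matrix multiplication, Al Daas, Ballard, Grigori, Kumar, and Rouse [1] settle the coefficient of $\beta$. They prove a memory-independent bandwidth bound $W_0$ and attain it, whenever the best processor grid is integral, with two All-Gathers and a Reduce-Scatter. They choose the Reduce-Scatter for its lower latency but give no latency lower bound. The three collectives take $\log P$ rounds in total. (All logarithms are base 2.)

We determine how far this latency can be reduced, and at what cost in bandwidth, in the model of [1].

- **Theorem 1** gives a lower bound $\Phi(W)-13$ on the rounds of a classical algorithm with bandwidth cost $W$ that balances computation or data. The function $\Phi$ is explicit. For $n\times n$ matrices, $S$ rounds force $W+n^2/P=\Omega(n^2/2^S)$.
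- **Theorems 2 and 3** treat computation-balanced algorithms with bandwidth exactly $W_0$, when the best grid has power-of-two sides. They determine the latency to within one round, and exactly for square matrices. There, one third of the rounds of [1] can be removed at no cost in bandwidth, and no more.
- **Theorem 4** attains $\Phi(W)+O(1)$ rounds when $P$ is a power of two and $W$ is at least a fixed multiple of $W_0$.

The algorithms assume that $P$ divides the matrix dimensions.

The leading term of $\Phi$ has a simple source. A product formed after round $t$ leaves $t$ rounds for its operands to spread and $S-t$ rounds for its result to be collected. For lopsided shapes there is also a second-order term, as large as $\frac12\log\log P$, because different processors can multiply at different times. We bound this gain with a maximal inequality for repeated averaging (Lemma 5), and attain it by moving the data through the machine as a slowly spreading wave (Lemma 7).

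## 2 Related Work

### 2.1 Bandwidth Bounds

Irony, Toledo, and Tiskin [2] derive parallel bandwidth bounds from the Loomis–Whitney inequality. Demmel et al. [3] identify three regimes for rectangular matrices, and [1] obtains the tight constant in each. These arguments count the data a processor touches and ignore when it does so. Rounds in the low-bandwidth model [4] carry one word per processor, so they correspond to our bandwidth cost.

### 2.2 Latency Bounds

The usual latency bound divides a bandwidth bound by the largest message size. With local memory $M$ this gives $\Omega(\max\{n^3/(PM^{3/2}),1\})$, against $O(\log P)$ for 3D algorithms [5, Table 1].

Gentleman [6] bounds the data-movement steps of matrix multiplication by counting the processors within reach of a datum. With one entry per processor and a reach that doubles each step, this gives $\frac12\log P$. Doubling also gives the standard bounds for individual collectives [7], and it is our starting point.

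Trade-offs between rounds and words are known for all-to-all exchange [8] and for computations with long dependency chains [9]. Afrati et al. [10] show that two MapReduce phases can multiply matrices with less communication than one, in a model that does not limit the number of communication partners.

### 2.3 Algorithms

The algorithm of [1] is a variant of that of Agarwal et al. [11]. Grids between 2D and 3D are used to save memory in [12]; here they also save rounds. Gupta and Sadayappan [13] compare the start-up costs of such algorithms on hypercubes, where multiple ports let collectives run concurrently. Our Algorithm 1 overlaps the two All-Gathers using a single port.

| | $P\le \frac mn$ | $\frac mn\le P\le\frac{mn}{k^2}$, $n_2>k$ | $\frac mn\le P\le\frac{mn}{k^2}$, $n_2=k$ | $\frac{mn}{k^2}\le P$ |
|---|---|---|---|---|
| Algorithm of [1] | $\log P$ | $\log P$ | $\log P$ | $\log P$ |
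| Optimum (this paper) | $\log P$ | $\log P$ | $\frac12\log\frac{Pm}{n}$ | $\frac23\log P+\log\frac{(mnk)^{1/3}}{\min\{n_1,n_3\}}$ |

**Table 1.** Rounds needed at bandwidth $O(W_0)$, up to additive constants, when $P$ is a power of two dividing the dimensions. The sorted dimensions are $m\ge n\ge k$, and $n_2$ is the inner dimension.

## 3 Preliminaries

### 3.1 Parallel Computation Model

We compute $C=AB$, where $A$ is $n_1\times n_2$ and $B$ is $n_2\times n_3$, on $P\ge2$ fully connected processors with unlimited memory. Write $|X|$ for the number of entries of a matrix $X$, and put
$$V=n_1n_2n_3,\qquad u=\frac{|A|+|B|+|C|}{P}.$$

Communication proceeds in rounds $1,\dots,S$. In a round, each processor sends at most one message and receives at most one. The *latency cost* is $S$. The *bandwidth cost* $W$ is the sum over rounds of the largest message size. *Time $t$* is the period between rounds $t$ and $t+1$, for $0\le t\le S$.

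Our lower bounds use only that each processor sends at most $W$ words and receives at most $W$ words. They therefore cover asynchronous executions too, by numbering each message with the length of the longest chain of messages ending in it.

All algorithms are *classical*. The schedule does not depend on the matrix values, and each product $A(i,j)B(j,l)$ is formed once. Each transmitted word is an input entry or a partial sum of one output entry.

Every input entry starts at one processor and every output entry ends at one processor, its *owner*. The algorithm may choose the owners. As in [1], there are two balance conditions. An algorithm *balances computation* if every processor forms $V/P$ products. It *balances data* if every processor owns at most $u$ entries.

We identify products with triples $(i,j,l)$. Let $F_q$ be the set of products formed by processor $q$, and let $\phi_X(E)$ be the set of entries of $X$ involved in a set $E$ of products.

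### 3.2 Fundamental Results

In any $r$ given rounds, a processor can influence at most $2^r$ processors, counting itself, and can be influenced by at most $2^r$. We call this *doubling*.

**Lemma 1** (Loomis–Whitney [14]; see [15] for equality). *Every set $E$ of triples satisfies $|E|^2\le|\phi_A(E)||\phi_B(E)||\phi_C(E)|$. Equality holds only if $E$ is a box, that is, a Cartesian product of three sets.*

Let $m\ge n\ge k$ be the sorted dimensions. The *optimal grid* $(p_1^*,p_2^*,p_3^*)$ of [1] has real sides, each at least 1, with product $P$. The sides corresponding to $m,n,k$ are
$$(P,1,1),\qquad \left(\sqrt{Pm/n},\sqrt{Pn/m},1\right),\qquad (P/V)^{1/3}(m,n,k)$$
for $P\le m/n$, for $m/n\le P\le mn/k^2$, and for $mn/k^2\le P$, respectively. Its block sizes and bandwidth cost are
$$N_A^*=\frac{p_3^*|A|}P,\quad N_B^*=\frac{p_1^*|B|}P,\quad N_C^*=\frac{p_2^*|C|}P,\qquad W_0=N_A^*+N_B^*+N_C^*-u.$$

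**Lemma 2** ([1, Lemma 5]). *The vector $(N_A^*,N_B^*,N_C^*)$ minimizes $x_A+x_B+x_C$ subject to $x_Ax_Bx_C\ge(V/P)^2$ and $x_X\ge|X|/P$ for each $X$. Any $N_X^*$ that exceeds $|X|/P$ equals the smallest of the three.*

The last statement is read off from the explicit solution. The minimizer is also unique. At the midpoint of two distinct minimizers, the product constraint would be slack by strict concavity of the logarithm, so a coordinate in which they differ could be decreased.

## 4 Main Lower Bound Results

For each matrix $X$ define
$$w_X=1+\frac{PW}{|X|}.$$
A processor that uses an entry it does not own must receive that entry or, for $C$, send a partial sum of it. Hence
$$\sum_q|\phi_X(F_q)|\le w_X|X|. \tag{1}$$
If the data is balanced, then also $|\phi_X(F_q)|\le u+W$ for every $q$.

### 4.1 Bounds on Individual Array Access

The first lemma limits the work that can be done in a time interval.

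**Lemma 3.** *Suppose the algorithm balances computation or data. Let $E$ be the set of products formed at times in $[t,t']$, and put*
$$\rho_A=\min\{w_A,2^{t'}\},\qquad \rho_B=\min\{w_B,2^{t'}\},\qquad \rho_C=\min\{w_C,2^{S-t}\}.$$
*Then $|E|\le V(3\rho_A\rho_B\rho_C/P)^{1/3}$. In particular, at most $V(3\cdot2^{S+t}/P)^{1/3}$ products are formed at the single time $t$.*

*Proof.* Let $E_q=E\cap F_q$. An input entry has reached at most $2^{t'}$ processors by time $t'$. From time $t$, at most $2^{S-t}$ processors can reach the owner of a given output entry. With (1), this gives $\sum_q|\phi_X(E_q)|\le\rho_X|X|$ for each $X$.

If the computation is balanced, Lemma 1 gives
$$|E_q|\le(V/P)^{1/3}|E_q|^{2/3}\le (V/P)^{1/3}\prod_X|\phi_X(E_q)|^{1/3}.$$
Sum over $q$ using Hölder's inequality and $|A||B||C|=V^2$.

If the data is balanced, let $X$ be a largest matrix, so that $u\le3|X|/P$. Processor $q$ hears from at most $2^{t'}$ owners by time $t'$, and can reach at most $2^{S-t}$ owners from time $t$. Together with the bound $u+W$, this gives $|\phi_X(E_q)|\le3\rho_X|X|/P$. Lemma 1 and Cauchy–Schwarz on the other two matrices yield $|E|/V\le(3\rho_A\rho_B\rho_C/P)^{1/2}$. The claim follows because $|E|/V\le1$. ∎

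**Lemma 4.** *Suppose the algorithm balances computation or data, and $|A|\ge|B|$. The processors with $|\phi_A(F_q)|>16w_A|A|/P$ form at most $V/4$ products in total.*

*Proof.* By (1) there are at most $P/16$ such processors. This suffices unless some processor forms more than $4V/P$ products.

In that case the data is balanced, and that processor contributes to more than $4|C|/P$ output entries. So $|C|/P<(u+W)/4$, and
$$\tfrac34(u+W)<\frac{|A|+|B|}{P}+W\le\frac{2w_A|A|}{P}.$$
Since $|\phi_A(F_q)|\le u+W$, no processor exceeds the threshold. ∎

### 4.2 Key Averaging Inequality

Summing Lemma 3 over time loses too much for lopsided shapes. We instead follow the concentration of one column of $B$ as it spreads. Lemma 6 shows that most products must be formed where this concentration is high. Lemma 5 shows that few processors ever see a high concentration: over $\tau$ rounds their number grows like $\sqrt\tau$, where a union bound would give $\tau$. Its proof is an energy argument of the kind used for martingale square functions.

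**Lemma 5.** *Let $f_0$ be a probability vector on a finite set, let $\sigma_1,\dots,\sigma_\tau$ be permutations of that set, and define*
$$f_t(q)=\tfrac12\big(f_{t-1}(q)+f_{t-1}(\sigma_t(q))\big). \tag{2}$$
*For every $\theta>0$, at most $(1+\sqrt{32\tau})/\theta$ points $q$ satisfy $\max_{0\le t\le\tau}f_t(q)\ge\theta$.*

*Proof.* Let $g_t=\min\{f_t,\theta\}$. For given $q$ and $t\ge1$, write $x=g_{t-1}(q)$, $y=g_{t-1}(\sigma_t(q))$, and $d_t(q)=|x-y|$. Truncation is concave and monotone, so
$$\frac{x+y}{2}\le g_t(q)\le\max\{x,y\}. \tag{3}$$

The function $\psi(z)=2\theta z-z^2$ is increasing on $[0,\theta]$. The left side of (3) therefore gives
$$\psi(g_t(q))\ge\tfrac12\big(\psi(x)+\psi(y)\big)+\tfrac14d_t(q)^2.$$
Thus $\sum_q\psi(g_t(q))$ grows by at least $\frac14\sum_qd_t(q)^2$ in step $t$. This sum stays in $[0,2\theta]$, so $\sum_{t,q}d_t(q)^2\le8\theta$.

The right side of (3) gives $g_t(q)^2-g_{t-1}(q)^2\le2g_t(q)d_t(q)$. A point that reaches $\theta$ therefore satisfies
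$$\theta^2\le g_0(q)^2+2\sum_{t=1}^{\tau}g_t(q)d_t(q).$$
We have $\sum_qg_t(q)^2\le\theta$ for each $t$. If $\nu$ points reach $\theta$, summing over them and applying Cauchy–Schwarz gives $\nu\theta^2\le\theta+2\sqrt{\tau\theta}\sqrt{8\theta}$. ∎

Extend each round of the algorithm to a permutation by adding empty messages, possibly from a processor to itself. Let $\sigma_t(q)$ be the processor from which $q$ receives in round $t$.

For a column index $l$, let $f_0^l(q)$ be the fraction of column $l$ of $B$ that $q$ owns, and define $f_t^l$ by (2). Call a product $(i,j,l)$ formed by $q$ at time $t$ *light* if $f_t^l(q)<2^{-S-2}$.

**Lemma 6.** *At most $V/4$ products are light.*

*Proof.* Fix $i$ and $l$, and let $o$ own $C(i,l)$. Build a complete binary tree with root labeled $(o,S)$, in which a node $(q,t)$ with $t\ge1$ has children $(q,t-1)$ and $(\sigma_t(q),t-1)$. Labels may repeat.

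Weight each leaf $(q,0)$ by the number of entries of column $l$ of $B$ that $q$ owns. By (2), the leaves below a node $(q,t)$ have total weight $n_22^tf_t^l(q)$.

Call a node light if $f_t^l(q)<2^{-S-2}$. The light nodes with no light proper ancestor have disjoint subtrees, which contain at most $2^S$ leaves altogether. So the leaves below light nodes have total weight at most $n_2/4$.

Suppose $q$ forms $(i,j,l)$ at time $t$. The result reaches $o$, so $(q,t)$ occurs in the tree. The operand $B(j,l)$ has reached $q$, so its owner labels a leaf below that occurrence. Hence at most $n_2/4$ indices $j$ give light products. Sum over $i$ and $l$. ∎

### 4.3 Latency Lower Bound

Define
$$a=\min\{w_A,w_B,\sqrt P\},\qquad b=\max\{w_A,w_B\},\qquad c=w_C,$$
$$b_-=\max\Big\{a,\frac P{ac}\Big\},\qquad b_+=\min\Big\{b,\frac Pa\Big\},\qquad L=\max\Big\{0,\log\frac{b_+}{b_-}\Big\},$$
and
$$\Phi(W)=\log\frac Pa-\frac12\log(1+L).$$
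Informally, $a$ is the useful replication of the larger input that the budget allows. The interval $[b_-,b_+]$ is the range then available for replicating the smaller input.

**Theorem 1.** *For all dimensions and all $P$, a classical algorithm that balances computation or data and has bandwidth cost at most $W$ takes*
$$S\ge\Phi(W)-13$$
*rounds. It also satisfies $S\ge\frac12\log P-5$.*

*Proof.* We use $\sum_{r\ge0}2^{-r/3}<5$. Summing the single-time bound of Lemma 3 over $t\le S$ gives $1\le5(3\cdot4^S/P)^{1/3}$. This proves the second claim. It also proves the first when $a=\sqrt P$, since then $L=0$.

Otherwise, transposing the problem if necessary, assume $|A|\ge|B|$, so that $a=w_A$ and $b=w_B$. We may assume $2^S\le P/a$. We discard four classes of products.

1. *Late products*, formed at times with $2^t>2^{11}b_+$. If $b_+=P/a$, there are none. If $b_+=b$, apply Lemma 3 to the interval of late times, where $\rho_A\rho_B\rho_C\le ab2^{S-t}\le2^{-11}P$. There are at most $V/8$ late products.

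2. *Early products*, formed at times with $2^t<2^{-18}b_-$. If $b_-=P/(ac)$, apply Lemma 3 to the interval of early times, where $\rho_A\rho_B\rho_C\le2^{-18}P$. If $b_-=a$, time $t$ accounts for at most $V(3\cdot2^t/a)^{1/3}$ products, and these terms sum to at most $5V(3\cdot2^{-18})^{1/3}$. Either way, there are at most $V/8$ early products.

3. *Light products.* There are at most $V/4$ by Lemma 6.

4. *Products of processors with $|\phi_A(F_q)|>16a|A|/P$.* There are at most $V/4$ by Lemma 4.

At least $V/4$ products remain, and they are formed in a time interval of length at most $L+29$. Fix $l$ and apply Lemma 5 to $f^l$ on this interval, with $\theta=2^{-S-2}$. The remaining products with third index $l$ are formed by at most
$$\big(1+\sqrt{32(L+29)}\big)2^{S+2}\le2^{S+7}\sqrt{1+L}$$
processors. Distinct products with the same $l$ use distinct entries of $A$, so each of these processors forms at most $16a|A|/P$ of them. Summing over $l$ gives
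$$\frac V4\le 2^{S+11}\sqrt{1+L}\;\frac{aV}{P},$$
which is the first claim. ∎

**Corollary 1.** *Under the assumptions of Theorem 1:*

*(i) For $n\times n$ matrices, $(W+n^2/P)\,2^S\ge2^{-13}n^2$.*

*(ii) For any shape and fixed $\kappa\ge1$, if $W\le\kappa W_0$, then $S\ge\log\big(P/\min\{p_1^*,p_3^*\}\big)-O(1)$.*

*Proof.* In (i), $w_A=w_B$, so $L=0$, and $a\le1+PW/n^2$.

In (ii), Lemma 2 gives $W_0\le3N_X^*$ for every $X$. Hence $(w_A,w_B,w_C)\le4\kappa(p_3^*,p_1^*,p_2^*)$ coordinatewise. It follows that $a\le4\kappa\min\{p_1^*,p_3^*\}$ and $b_+/b_-\le abc/P\le(4\kappa)^3$. ∎

### 4.4 Exact Bound at Minimum Bandwidth

When no word is wasted, the additive constant disappears.

**Theorem 2.** *A classical algorithm that balances computation has $W\ge W_0$. If $W=W_0$ and the sides of the optimal grid are powers of two, then*
$$S\ge\log\frac{P}{\min\{p_1^*,p_3^*\}}.$$

*Proof.* An entry used by $\nu$ processors requires at least $\nu-1$ transmitted words. Each entry of $X$ is involved in $V/|X|$ products, so $|\phi_X(F_q)|\ge|X|/P$. Lemmas 1 and 2 now give
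$$PW\ge\sum_q\sum_X|\phi_X(F_q)|-Pu\ge PW_0.$$
Assume equality, and drop the stars from the grid sides.

*Structure.* By uniqueness in Lemma 2 and the equality case of Lemma 1, every $F_q$ is a box with sides $n_1/p_1$, $n_2/p_2$, $n_3/p_3$. Moreover, each entry costs exactly $\nu-1$ words.

It follows that an input entry is held only by its users. The owner of an output entry is a contributor to it, every other contributor sends exactly one word for it, and nobody else sends any. That word must include all of the sender's products for the entry, and it must go to another contributor.

Two boxes that share both an entry of $B$ and an entry of $C$ intersect. The boxes are disjoint, so
$$\text{no message contains both an entry of $B$ and a partial sum.} \tag{4}$$

*Counting in one column.* Transposing if necessary, assume $p_1\ge p_3$. We must show $S\ge\log(p_1p_2)$.

Fix $l$ and consider the $p_1p_2$ processors that form products with third index $l$. Each uses $n_2/p_2$ entries of column $l$ of $B$ and contributes to $n_1/p_1$ entries of column $l$ of $C$. Each $B(j,l)$ has $p_1$ users and each $C(i,l)$ has $p_2$ contributors. If $p_1=1$ or $p_2=1$, doubling gives the claim.

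Otherwise suppose the claim fails. Add empty rounds so that $S=\log(p_1p_2)-1$, and let $t=\log p_1-1$. Call one of our processors *ready* if by time $t$ it has all the entries of column $l$ of $B$ that it uses. At time $t$ there are at most $2^tn_2=p_1n_2/2$ copies of entries of that column. So at most $p_1p_2/2$ processors are ready.

Call a pair $(q,i)$ *open* at time $r$ if $q$ contributes to $C(i,l)$ and has sent no word for it in the first $r$ rounds. By doubling, at most $n_12^{S-r}$ pairs are open at time $r$. At time $t+1$ this limit is $n_1p_2/2$. All $n_1/p_1$ pairs of each unready processor are still open then, and these already meet the limit.

Hence exactly half of the processors are ready, and none of the ready ones has an open pair at time $t+1$. They hold all $2^tn_2$ copies at time $t$, so the unready processors hold none.

*Contradiction.* The number of copies doubled in each of the first $t$ rounds. So in each of those rounds, every holder of an entry of column $l$ of $B$ sent that entry. A processor that sends a partial sum for column $l$ is such a holder. By (4), no such partial sum was sent in the first $t$ rounds.

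Every ready processor must therefore send a partial sum in round $t+1$. By (4), none of them sends an entry of $B$ in that round. The unready processors thus form no product with third index $l$ before time $t+2$. This requires $S\ge t+2$ and leaves $n_1p_2/2$ pairs open at time $t+2$, when the limit is $n_1p_2/4$. ∎

## 5 Optimal Parallel Algorithms

Throughout this section, $P$ is a power of two dividing $n_1,n_2,n_3$. We use the standard All-Gather and Reduce-Scatter by recursive doubling and halving [7]. On $p$ processors and $N$ words in total, each takes $\log p$ rounds and bandwidth $(1-1/p)N$.

Take a $p_1\times p_2\times p_3$ grid, and assume by transposition that $p_1\ge p_3$. The block sizes are
$$N_A=\frac{p_3|A|}P,\qquad N_B=\frac{p_1|B|}P,\qquad N_C=\frac{p_2|C|}P.$$
Fixing the second coordinate gives a *slab* of processors $(x,y)$ with $0\le x<p_1$ and $0\le y<p_3$. Processor $(x,y)$ needs a block $A_x$, initially split evenly along its row, and a block $B_y$, initially split evenly along its column.

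If $p_3=1$, we All-Gather $B$, multiply, and Reduce-Scatter, as in [1]. Otherwise we let half of the processors gather $A$ while the other half gather $B$. Call $(x,y)$ *black* if $x+y$ is even and *white* otherwise. Let $\oplus$ denote bitwise exclusive or.

**Algorithm 1: Checkerboard multiplication** (for $p=p_3\ge2$)

1. In each slab, All-Gather the pieces of $B$ among processors with the same $y$ and the same $x\bmod p$. Divide the slab into $p\times p$ squares of consecutive rows. Each column of a square now holds $B_y$ in $p$ disjoint pieces.
2. Each black $(x,y)$ sends its piece of $B$ to $(x\oplus1,y)$. Each white $(x,y)$ sends its piece of $A$ to $(x,y\oplus1)$.
3. The $p/2$ black processors of each row All-Gather $A_x$. Simultaneously, the $p/2$ white processors of each column of each square All-Gather $B_y$.
4. Each black $(x,y)$ sends $A_x$ to $(x,y\oplus1)$. Each white $(x,y)$ sends $B_y$ to $(x\oplus1,y)$. Both omit the piece they received in line 2.
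5. Multiply $A_xB_y$ locally, and Reduce-Scatter across the $p_2$ slabs.

### 5.1 Cost Analysis

In each of lines 2 and 4, every processor sends one message and receives one. With $N=\max\{N_A,N_B\}$, the costs are as follows.

| Line | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Rounds | $\log(p_1/p)$ | $1$ | $\log p-1$ | $1$ | $\log p_2$ |
| Bandwidth | $(\frac1p-\frac1{p_1})N_B$ | $\frac1pN$ | $(1-\frac2p)N$ | $(1-\frac1p)N$ | $(1-\frac1{p_2})N_C$ |

The total is $\log(P/p_3)+1$ rounds.

If $p_1=p_3$, line 1 is empty and we can also drop line 2, by assigning each of its pieces to the recipient from the start. Line 4 then sends whole blocks. This saves one round, leaves the bandwidth unchanged, and still starts with one copy of the input.

**Theorem 3.** *Suppose the sides of the optimal grid are powers of two and $P$ divides the dimensions. There is a classical algorithm that balances both computation and data, has bandwidth cost exactly $W_0$, and takes at most*
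$$\log\frac{P}{\min\{p_1^*,p_3^*\}}+1$$
*rounds. If $p_1^*=p_3^*$ or $\min\{p_1^*,p_3^*\}=1$, the term $+1$ can be dropped, so Theorem 2 is attained exactly.*

*Proof.* Use the optimal grid. The case $p_3=1$ is immediate. If $p_1\ge p_3\ge2$, Lemma 2 gives $N_A=N_B$, and the bandwidth costs above sum to
$$\Big(1-\frac1{p_3}\Big)N_A+\Big(1-\frac1{p_1}\Big)N_B+\Big(1-\frac1{p_2}\Big)N_C=W_0.$$
When line 2 is dropped, each processor starts with $2N/p$ words of one input, so the data is still balanced. ∎

### 5.2 Staggered Multiplication

To attain the second-order term of $\Phi$, we need an algorithm that keeps $A$ in place and uses about $\sqrt s\,2^s$ processors in $s$ rounds.

The idea is to arrange groups of processors in a ring, each sending to the next. Of the $4^H$ ways to move or stay during $2H$ rounds, about $4^H/\sqrt H$ go exactly once around a ring of length $H$. The ring thus gains a factor $H$ in processors and loses only a factor $\sqrt H$ in routes. Random subset sums, in the manner of Erdős and Rényi [16], make these routes connect most pairs of owners. Smaller rings cover the remaining pairs.

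**Lemma 7.** *For an integer $R\ge5$, put*
$$H=16^R,\qquad s=2H+2,\qquad G=2^{s-2R-9},\qquad Q=HG=2^{s+2R-9}.$$
*If $G$ divides both dimensions of $A'$, then $Q$ processors can compute $C'=A'B'$ classically in $s$ rounds, with messages of at most $|B'|+|C'|$ words. Each processor owns exactly $|A'|/Q$ entries of $A'$ and forms all products involving them.*

*Proof.* Let $\Gamma=\mathbb F_2^{\log G}$. Name the processors $(h,v)$, where $h$ is one of $H$ *groups* and $v\in\Gamma$. Partition the groups into cyclically ordered rings $0,\dots,R$ of sizes
$$H_r=15\cdot16^{R-r-1}\quad(r<R),\qquad H_R=1.$$
Mark one group $e_r$ in each ring.

*Communication pattern.* For $1\le r\le R$, processor $(e_{r-1},v)$ sends to $(e_r,v)$ in round $r$, and $(e_r,v)$ sends to $(e_{r-1},v)$ in round $s+1-r$.

Ring $r$ is *active* in rounds $r+2,\dots,s-r-1$, during which it takes no part in those messages. There are $2H-2r\ge2H_r$ active rounds, and each has a shift $\gamma_{r,t}\in\Gamma$ to be chosen. In the first $2H_r$ of them, $(h,v)$ sends to $(h^+,v+\gamma_{r,t})$, where $h^+$ is the next group of the ring. In the others, it sends to $(h,v+\gamma_{r,t})$.

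Let $D$ be a set of active rounds containing exactly $H_r$ of the first $2H_r$. Start at $(e_0,v)$, travel to $e_r$, move within the ring in exactly the rounds of $D$, and travel back. This route visits every group of ring $r$ and ends at $(e_0,v+z)$, where $z=\sum_{t\in D}\gamma_{r,t}$. Let $Z_r$ be the set of displacements $z$ so obtained.

Ring $R$ has a single group, so there we allow every set $D$ of active rounds. We choose its $s-2R-2$ shifts to span $\Gamma$, which gives $Z_R=\Gamma$.

*Choosing the other shifts.* For $r<R$, the number of sets $D$ is
$$\binom{2H_r}{H_r}2^{s-2r-2-2H_r}\ge\frac{2^{s-2r-3}}{\sqrt{H_r}}\ge2^{s-2R-3}=64G.$$
Choose the shifts independently and uniformly. Sums over distinct nonempty sets $D$ are then uniform and pairwise independent. Chebyshev's inequality gives $\Pr[z\notin Z_r]\le1/64$ for every $z$.

Treat the rings in order, and let $U=\Gamma\setminus(Z_0\cup\dots\cup Z_{r-1})$. By Markov's inequality, $|U\setminus Z_r|>|U|/32$ has probability at most $1/2$, and $|Z_r|<G/2$ has probability at most $1/32$. Choose shifts that avoid both events. Then for all $r$,
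$$|Z_r|\ge G/2,\qquad |Z_0\cup\dots\cup Z_{r-1}|\ge(1-32^{-r})G. \tag{5}$$

*Balancing the work.* Note that $H$ divides $G$. We claim that $\Gamma$ can be divided among the groups, $G/H$ elements each, so that the groups of ring $r$ receive only elements of $Z_r$. By Hall's theorem it suffices to check, for each nonempty set $T$ of rings, that
$$\frac1G\Big|\bigcup_{r\in T}Z_r\Big|\ge\frac1H\sum_{r\in T}H_r.$$
If $R\in T$, the left side is 1. If $0\notin T$, the right side is at most $1/16$ and the left is at least $1/2$. Otherwise let $r\ge1$ be the first ring missing from $T$. By (5), the left side is at least $1-32^{-r}$. The right side is at most $1-\frac{15}{16}16^{-r}$, which is smaller.

Let $h(z)$ be the group that receives $z$. Fix a route from $(e_0,0)$ to $(e_0,z)$ through that group, and let $(h(z),y(z))$ be a processor on it. Translating by any $v\in\Gamma$ gives a route from $(e_0,v)$ through $(h(z),v+y(z))$ to $(e_0,v+z)$.

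*The algorithm.* Split $B'$ and $C'$ into $G$ equal row blocks and $A'$ into $G\times G$ equal blocks, all indexed by $\Gamma$. Processor $(e_0,v)$ owns $B'_v$ and $C'_v$. Processor $(h(z),v+y(z))$ owns $A'_{v+z,v}$. Each processor therefore owns $G/H$ of the $G^2$ blocks of $A'$.

Every message carries all blocks of $B'$ known to its sender. The owner of $A'_{v+z,v}$ multiplies it by $B'_v$ at the time the translated route visits. From there the owner of $C'_{v+z}$ is reachable. A processor keeps a partial sum if its destination will still be reachable after the next round, and otherwise forwards it in that round. Partial sums of the same entry are added before sending, which gives the bound on message size. ∎

### 5.3 Optimal Processor Grid Selection

**Theorem 4.** *There is an absolute constant $K$ with the following property. If $P$ is a power of two dividing the dimensions and $W\ge KW_0$, then some classical algorithm that balances computation has bandwidth cost at most $W$ and takes at most $\Phi(W)+K$ rounds.*

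*Proof.* Scaling $W$ by a constant factor changes $a,b,c$ by at most that factor, and so changes $\Phi$ by $O(1)$. It therefore suffices to assume $W\ge64W_0$ and achieve bandwidth $O(W)$. Assume also $|A|\ge|B|$.

The definition of $W_0$ gives $w_A\ge1+64(p_3^*-1)\ge p_3^*$, and likewise for $B$ and $C$. Some side $p^*$ is at least $2^{1/3}>9/8$, and for it $1+64(p^*-1)\ge8p^*$. Hence $w_Aw_Bw_C\ge8P$. We also use
$$w_X\ge\sqrt2\quad\Longrightarrow\quad w_X|X|/P\le4W. \tag{6}$$

*A single grid.* Let $\lfloor x\rfloor_2$ be the largest power of two not exceeding $x$. Set
$$p_3=\lfloor a\rfloor_2,\qquad p_2=\min\{\lfloor c\rfloor_2,\ P/p_3^2\},\qquad p_1=\frac{P}{p_2p_3}.$$
Then $p_3\le p_1\le\max\{a,4P/(ac)\}\le4b_-$. If $a=w_A$, then $abc\ge8P$ gives $p_1\le b$. If $a=\sqrt P$, then $p_1\le4b$ and $b\ge\sqrt2$.

By (6), every block that must be communicated on this grid has $O(W)$ words. So §5.1 gives bandwidth $O(W)$ and at most $\log(P/a)+2$ rounds. This proves the theorem when $L<9\cdot16^5$.

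*Staggered grids.* Otherwise let $R\ge5$ be the largest integer with $9\cdot16^R\le L$, and take $s$ and $Q$ from Lemma 7. Then
$$s\le Q,\qquad Q^3\le2^L,\qquad 2R=\tfrac12\log(1+L)-O(1).$$
Since $2^L=b_+/b_-\le\min\{c,P/a^2\}$, we have $p_2\ge2^{L-1}\ge Q^2$.

Divide the multiplication into block products $A'B'$ according to the grid
$$(Qp_1)\times(p_2/Q^2)\times p_3.$$
This grid has $P/Q$ positions. Put a team of $Q$ processors at each position, one for each processor of Lemma 7. Processors with the same role form a copy of the grid. Proceed in three stages.

1. Each copy gathers, as in §5.1, the parts of $A'$ and $B'$ that its role owns in Lemma 7. These parts start evenly split along the rows and columns of the slabs of that copy.
2. Each team runs the algorithm of Lemma 7.
3. Each copy Reduce-Scatters the part of $C'$ that its role owns.

All splits are even, since $P$ divides the dimensions and $Q^2$ divides $p_2$. There is one initial copy of the input, and each processor forms $V/P$ products.

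A processor's part of $A'$ has $p_3|A|/P$ words. It is communicated only if $p_3\ge2$, in which case it has $O(W)$ words. Since $Q^3p_1\le4b$ and $b,c\ge2^L$, (6) also gives
$$|B'|=\frac{Q^2p_1|B|}{P}\le\frac{16W}{Q},\qquad |C'|=\frac{p_2|C|}{QP}\le\frac{4W}{Q}.$$
As $s\le Q$, all three stages have bandwidth $O(W)$. The number of rounds is at most
$$\big(\log(Qp_1)+1\big)+s+\log\frac{p_2}{Q^2}=\log\frac P{p_3}-2R+10=\Phi(W)+O(1).\qquad∎$$

### 5.4 Examples

For square matrices and $P=4096$, the algorithm of [1] takes 12 rounds. Theorem 3 achieves the same bandwidth in 8, and Theorem 2 excludes 7. If $n_1=n_3\ge\sqrt P\,n_2$ and $P$ is a power of four, the optimal grid is $\sqrt P\times1\times\sqrt P$ and the latency is exactly halved.

For the second-order term, take $n_1=n_2\ge Pn_3$ and the budget $W=n_1n_3$. Then $a\le2$ and $L=\log P-O(1)$, so for large $P$ the optimum is
$$\log P-\tfrac12\log\log P+O(1).$$
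An algorithm that gathers, multiplies, and reduces in separate phases on one grid must have $p_3\le2$ under this budget. It therefore needs at least $\log P-1$ rounds.

Finally, the bounds determine the best combined cost for square matrices.

**Corollary 2.** *Let $P$ be a power of eight dividing $n$, let $\alpha,\beta>0$, and let $Z$ be the median of $\sqrt P$, $\beta n^2/\alpha$, and $P^{2/3}$. Over classical algorithms for $n\times n$ matrices that balance computation,*
$$\min(\alpha S+\beta W)=\beta W_0+\alpha\log Z+O(\alpha).$$

*Proof.* Here $\frac32n^2/P^{2/3}\le W_0\le3n^2/P^{2/3}$ and $W\ge W_0$. Corollary 1 therefore gives $S\ge\log(n^2/W)-14$.

Suppose $\beta n^2/\alpha\ge P^{2/3}$, and write $W=\lambda W_0$. Then $S\ge\frac23\log P-\log\lambda-16$, while $\beta(W-W_0)\ge\frac32\alpha(\lambda-1)\ge\alpha\log\lambda$. This is the lower bound, and Theorem 3 attains it.

Otherwise $\beta W_0\le3\alpha$. The inequality $\beta W/\alpha\ge\log(\beta W/\alpha)$ gives $\alpha S+\beta W\ge\alpha\log(\beta n^2/\alpha)-14\alpha$. Together with $S\ge\frac12\log P-5$, this is the lower bound. For the upper bound, use the grid $p\times(P/p^2)\times p$ with $p=\lfloor P/Z\rfloor_2\ge P^{1/3}$. It takes at most $\log Z+1$ rounds and has bandwidth at most $3pn^2/P\le3\alpha/\beta$. ∎

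## 6 Conclusion

Under the stated divisibility and budget conditions, Theorems 1 and 4 determine the latency of classical parallel matrix multiplication up to an additive constant. These constants are large. In particular, Lemma 7 saves rounds only for astronomically large $P$, and its role is to show that Theorem 1 cannot be strengthened. Theorems 2 and 3 have no hidden constants and already improve on [1] for square matrices at $P=8$.

### 6.1 Comparison to Existing Results

The bandwidth bound of [1] is symmetric in the three dimensions. The latency in Table 1 is not, because the two inputs can spread at the same time whereas the output must wait for them. Up to an additive constant, the algorithm of [1] has the best latency for its bandwidth exactly when $\min\{p_1^*,p_3^*\}$ is bounded.

For square matrices, the logarithmic gap for classical algorithms in [5, Table 1] concealed a trade-off. Minimum latency is $\frac12\log P+O(1)$ and requires the 2D bandwidth $\Omega(n^2/\sqrt P)$. The 3D bandwidth $O(n^2/P^{2/3})$ requires $\frac23\log P-O(1)$ rounds.

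### 6.2 Limited-Memory Scenarios

Our lower bounds hold for every memory size. Algorithm 1 stores only the three blocks of its local product, as the algorithm of [1] does. When those blocks do not fit, the memory-dependent latency bound may be larger than ours, and we make no claim of tightness.

### 6.3 Extensions

Three questions remain open. One is the best constant in Corollary 1(i). Another is the one-round gap in Theorem 3 for grids with unequal $p_1^*,p_3^*\ge2$. The third is whether non-classical algorithms, which may send linear combinations of input entries, can beat the trade-off below $\frac23\log P$ rounds.
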